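# A sharp design condition for asymptotic normality in weakly dependent errors-in-variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *total least squares* (TLS) estimate in a linear *errors-in-variables* (EIV) model with mixing, non-stationary errors. The number $p$ of covariates may grow, and the latent design $Z$ may be weak or ill-conditioned. We prove asymptotic normality of linear contrasts, with an explicit and estimable variance. For designs with bounded entries and $p=o(n)$, the design condition is
$$\sqrt n\,\operatorname{tr}(Z^\top Z)^{-1}\to0,$$
and it is *necessary and sufficient* for TLS to be consistent and asymptotically normal under all admissible errors. For well-conditioned designs it means $p=o(\sqrt n)$, whereas independent Gaussian errors allow $p=o(n)$. Our trade-off between moments and mixing rate is optimal on the polynomial scale.

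*Keywords:* errors-in-variables, total least squares, mixing, growing dimension, weak design, asymptotic normality

*Classification:* 62E20, 62J05, 60F05

## 1. INTRODUCTION

Our aim is to determine for which designs the TLS estimate remains asymptotically normal when the measurement errors are weakly dependent.

### 1.1. Errors-in-variables model

We observe
$$Y=Z\beta+\varepsilon,\qquad X=Z+\Theta, \tag{E}$$
where $Z$ is an unknown non-random $n\times p$ matrix of rank $p$. Put $W=[X,Y]$ and $E=[\Theta,\varepsilon]$. The rows of $Z,X,E$, written as columns, are $z_i,x_i,e_i$. Every object, including $p$, $\beta$ and the law of $E$, may depend on $n$. Limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for constants independent of $n$.

### 1.2. Weak Dependence

Consider the $\sigma$-fields $\sigma(e_i:i\le m)$ and $\sigma(e_i:i\ge m+k)$. Let $\alpha(k)$ be the supremum of $|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|$ over $n$, $m$ and events $A_1,A_2$ from these two fields. Let $\rho(k)$ be the corresponding supremum of correlations of square integrable variables. Set $\alpha(0)=1$. If $\varphi(k)$ is the uniform mixing coefficient, then $4\alpha(k)\le\rho(k)\le2\sqrt{\varphi(k)}$ for $k\ge1$ [3].

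For a random variable $U$ and $0<u<1$, define
$$Q_U(u)=\inf\{x\ge0:\mathbb P(|U|>x)\le u\},\qquad R(u)=\#\{k\ge0:\alpha(k)>u\}.$$

### 1.3. Error Structure and Design

Throughout, $\mathbb Ee_i=0$ and $\operatorname{Var}e_i=\sigma_i^2I$ with unknown $\sigma_i>0$. We do not assume stationarity, densities or independence of the coordinates of $e_i$.

Let $\mathcal U$ be the family of all variables $x^\top e_i$ with $\|x\|=1$, over all $n$ and $i$. *Assumption* (M) is that one of the following holds:
$$\lim_{x\downarrow0}\ \sup_{U\in\mathcal U}\int_0^xR(u)Q_U(u)^4\,du=0, \tag{M$\alpha$}$$
$$\sum_{k\ge1}\rho(k)<\infty\quad\text{and}\quad\{U^4:U\in\mathcal U\}\text{ is uniformly integrable}. \tag{M$\rho$}$$

The first is a uniform version of the condition of Doukhan, Massart and Rio [5], applied to squared errors. By Hölder's inequality, it holds if $\mathcal U$ is bounded in $L^{4+\omega}$ and $\sum k^{4/\omega}\alpha(k)<\infty$. For i.i.d. rows of fixed dimension, (M) asks for exactly four moments.

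The design enters through
$$A=Z^\top Z,\qquad \mu=\lambda_{\min}(A),\qquad t=\operatorname{tr}A^{-1},\qquad d=p+nt.$$
Our *design assumption* is
$$\kappa:=\frac{d}{\sqrt{n+\mu}}\to0. \tag{K}$$
For fixed $p$, it is equivalent to $\mu/\sqrt n\to\infty$. If $\mu\ge cn$ for some $c>0$, it follows from $p=o(\sqrt n)$.

### 1.4. Total Least Squares Estimate

Let $\lambda$ be the smallest eigenvalue of $W^\top W$. We say that the *TLS estimate* exists if $\lambda$ is simple and has an eigenvector $(\hat\beta^\top,-1)^\top$. In that case $X^\top X-\lambda I$ is positive definite and [8]
$$\hat\beta=(X^\top X-\lambda I)^{-1}X^\top Y.$$
Put
$$\nu^2=1+\|\beta\|^2,\qquad J=[I,\beta],\qquad B=(I+\beta\beta^\top)^{-1},\qquad K=J^\top B.$$
The usual TLS estimating function (see, e.g., [11]) is
$$\psi_i=(x_i+\nu^{-2}u_i\beta)\,u_i,\qquad u_i=Y_i-x_i^\top\beta.$$
A hat on any of these symbols means that $\beta$ is replaced by $\hat\beta$.

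### 1.5. Earlier results on the TLS estimate

For independent errors, asymptotic normality goes back to Gleser [7] and Gallo [6]. The classical design assumption concerns a single sequence $z_1,z_2,\dots$:
$$p\text{ and }\beta\text{ are fixed, and }n^{-1}A\to\Delta>0. \tag{D}$$
Kukush and Tsaregorodtsev [11] treated vector responses under (D). Martsynyuk [12] obtained Studentized limits for $p=1$ under four moments. Shklyar [18] proved consistency for much weaker designs.

Pešta [16, Theorems 2.3 and 2.4] considered $\alpha$- and $\varphi$-mixing errors. His assumptions include (D), a bounded design, pairwise independent error columns, $4+\omega$ moments, and
$$n^{-1}\operatorname{Var}\big(W^\top W(\beta^\top,-1)^\top\big)\to\beth>0. \tag{1}$$
The limiting covariance is left unspecified there. Qiu, Chen and Chen [17] recently derived a sandwich formula for $\alpha$-mixing random fields with Kronecker covariance. They estimate it by a kernel method, assuming more than eight moments and, for time series, a bandwidth $o(\sqrt n)$.

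In all these normality results, $p$ is fixed and $\mu$ is at least of order $n$. We remove both restrictions and prove a converse.

## 2. ASYMPTOTIC NORMALITY

We begin with the central limit theorem that drives the results. All proofs are collected in the Appendix. For an integer $\ell\ge1$ and $\zeta\in\mathbb R^n$, define the Bartlett form [14]
$$\Omega_\ell(\zeta)=\sum_{i,j}(1-|i-j|/\ell)_+\,\zeta_i\zeta_j .$$

**Proposition 2.1 (Central limit theorem for weighted sums).** *Assume* (M). *Let $x,x'$ be orthogonal unit vectors and*
$$\zeta_i=b_i\,x^\top e_i+b_0\,(x^\top e_i)(x'^\top e_i),\qquad \sum_{i=1}^nb_i^2+nb_0^2=1,\qquad b_*:=\max_{0\le i\le n}|b_i|\to0.$$
*Then $S=\sum\zeta_i$ has bounded variance, and $\mathbb Ee^{\mathrm i\theta S}-e^{-\theta^2\operatorname{Var}(S)/2}\to0$ for all $\theta\in\mathbb R$. If $\ell\to\infty$ and $\ell b_*^2\to0$, then $\Omega_\ell(\zeta)-\operatorname{Var}S\to0$ in probability.*

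Results of this type are known; see [15] for the limit law and [4] for the variance estimate. We include a proof under (M).

For a non-random *contrast* $a\in\mathbb R^p\setminus\{0\}$, put
$$w=A^{-1}a,\qquad s^2=w^\top(A+nB)w,\qquad h=\max_i\frac{(z_i^\top w)^2}{s^2},\qquad V=\operatorname{Var}\sum_{i=1}^nw^\top\psi_i .$$
Under (M) we have $V\le C\nu^2s^2$, and $V=\nu^2s^2$ for i.i.d. standard normal errors. In place of (1), we need only non-degeneracy:
$$\liminf V/(\nu^2s^2)>0. \tag{N}$$

**Theorem 2.2 (Asymptotic normality).** *Assume* (M) *and* (K). *Then $\hat\beta$ exists with probability tending to one, $\|\hat\beta-\beta\|=O_P(\nu\kappa)$, and for every sequence of contrasts*
$$a^\top(\hat\beta-\beta)=\sum_{i=1}^nw^\top\psi_i+O_P(\nu s\kappa). \tag{2}$$
*If also $h\to0$ and* (N) *holds, then*
$$a^\top(\hat\beta-\beta)/\sqrt V\xrightarrow{\mathscr D}\mathcal N(0,1). \tag{3}$$

**Corollary 2.3 (Classical designs).** *Under* (M), (D) *and* (1),
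$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathscr D}\mathcal N\big(0,\Delta^{-1}K^\top\beth K\Delta^{-1}\big).$$

The variance can be estimated without further moments. Let
$$\hat w=(X^\top X-\lambda I)^{-1}a,\qquad \hat V=\Omega_\ell\big((\hat w^\top\hat\psi_i)_{i\le n}\big).$$

**Theorem 2.4 (Studentization).** *Assume* (M), (N), *$\ell\to\infty$ and $\ell(\kappa^2+hd)\to0$. Then $\hat V/V\to1$ in probability, and* (3) *holds with $\hat V$ in place of $V$.*

For bounded designs satisfying (D), every bandwidth with $\ell\to\infty$ and $\ell=o(n)$ is allowed.

Our second main result is a converse. It concerns designs with
$$\operatorname{tr}A=O(np),\qquad\max_i\|z_i\|^2=o(n). \tag{B}$$
These include all designs with bounded entries and $p=o(n)$.

**Theorem 2.5 (Necessary and sufficient design condition).** *For each sequence of designs satisfying* (B), *the following are equivalent.*

1. *$\sqrt n\operatorname{tr}A^{-1}\to0$.*
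2. *For all errors satisfying* (M) *and all sequences $\beta$ with bounded norm, $\hat\beta$ exists with probability tending to one, $\|\hat\beta-\beta\|\to0$ in probability, and* (3) *holds for every sequence of contrasts satisfying* (N).
3. *Statement 2 holds for all jointly Gaussian, 2-dependent errors whose rows are $\mathcal N(0,\sigma^2I)$ with constant $\sigma>0$.*

*Moreover, suppose that statement 1 fails and $nt/\mu\to0$. Then some model as in statement 3 has a contrast satisfying* (N) *for which*
$$\limsup\mathbb P(a^\top\hat\beta<a^\top\beta)\ge0.9. \tag{4}$$

Under (4), no positive normalization, random or not, gives $a^\top(\hat\beta-\beta)$ a standard normal limit. If (B) holds and all eigenvalues of $A$ are of order $n$, the last assertion applies whenever $p/\sqrt n\not\to0$. For Gaussian errors, this failure is caused by dependence.

**Proposition 2.6 (Independent Gaussian errors).** *Let the $e_i$ be i.i.d. $\mathcal N(0,\sigma^2I)$ with constant $\sigma$, let $\|\beta\|$ be bounded, and let $cnI\le A\le CnI$ with $c>0$. If $p=o(n)$, then* (3) *holds for every sequence of contrasts.*

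The last result shows the limits of the error assumptions.

**Proposition 2.7 (Counterexamples).** *In each of the following cases there is a model with a bounded design and absolutely continuous error rows of covariance $I$, satisfying* (D) *and* (1), *in which $\sqrt n(\hat\beta-\beta)$ has no normal limit.*

(a) *The number $\omega>0$ is arbitrary and $p=1$. The two error columns are independent, have bounded moments of order $4+\omega$, and $\alpha(k)=O(k^{-1-4/\omega})$.*

(b) *Here $p=2$, and the three error columns are pairwise independent i.i.d. $\mathcal N(0,1)$ sequences.*

## 3. CONCLUSIONS

The single number $\kappa$ controls the linearization of the TLS estimate, accounting for both the dimension and the weakness of the design. Under (B), its convergence to zero is exactly what is needed for consistency and asymptotic normality over the class (M). Theorem 2.4 gives confidence intervals without resampling.

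### 3.1. Discussion

For mutually independent error columns, the $\alpha$- and $\varphi$-coefficients of the rows are at most the sums of those of the columns [3, Theorem 5.2]. The proofs in [16] use this fact, and Proposition 2.7(b) shows that pairwise independence must be read there as mutual independence. With that reading, Corollary 2.3 contains the $\varphi$-mixing theorem of [16].

The $\alpha$-mixing theorem of [16] (arXiv version) assumes $4+\omega$ moments and $\alpha(k)=O(k^{-1-\delta})$ with $\delta>2/\omega$. Corollary 2.3 covers every $\delta>4/\omega$, and by Proposition 2.7(a) the conclusion can fail for every $\delta\le4/\omega$. Thus the correct constant is $4$.

The bias behind (4) resembles the many-regressor bias of ordinary least squares under weak exogeneity, found by Mikusheva and Sølvsten [13]. Limit laws for singular vectors in growing dimension are available for low-rank signals with independent noise [1]. Here the signal has corank one and the rows are dependent.

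Our converse is a statement about the whole error class, and we claim none outside (B). We do not treat the random fields of [17] or the vector responses of [11].

## A. APPENDIX

We use the following published inequalities.

**Theorem A.1.** (a) (Rio [19].) *If the strong mixing coefficient between $\sigma(U)$ and $\sigma(U')$ is at most $\alpha$, then*
$$|\operatorname{Cov}(U,U')|\le4\int_0^\alpha Q_UQ_{U'}\le4\alpha\|U\|_\infty\|U'\|_\infty .$$

(b) (Chevet–Gordon, see [9, Proposition 10.1]; Koltchinskii and Lounici [10].) *Let $N$ have $m$ rows and i.i.d. standard normal entries. For fixed matrices $P,P'$ and $\Lambda\ge0$, and an absolute constant $C$,*
$$\mathbb E\|PNP'\|\le\|P\|\|P'\|_F+\|P\|_F\|P'\|,$$
$$\mathbb E\|\Lambda^{1/2}(N^\top N-mI)\Lambda^{1/2}\|\le C\big(\sqrt{m\|\Lambda\|\operatorname{tr}\Lambda}+\operatorname{tr}\Lambda\big).$$

**Lemma A.2.** *Assume* (M). *Then $\sum\alpha(k)<\infty$, and there is a finite function $\gamma$ on $[0,\infty)$, tending to zero at infinity, with the following property. Let $\xi_i=x^\top e_i$ or $\xi_i=(x^\top e_i)(x'^\top e_i)$ for unit vectors $x,x'$, and put $\xi_{i,T}=\xi_i1\{|\xi_i|>T\}$. Then for all $c\in\mathbb R^n$,*
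$$\sum_{i,j}|c_ic_j\operatorname{Cov}(\xi_{i,T},\xi_{j,T})|\le\gamma(T)\|c\|^2 .$$
*In particular, for all non-random $c,x,x'$,*
$$\mathbb E(c^\top Ex)^2\le C\|c\|^2\|x\|^2,\qquad\operatorname{Var}(x^\top E^\top Ex')\le Cn\|x\|^2\|x'\|^2. \tag{5}$$

*Proof.* Under (M$\rho$), take $\gamma(T)=(1+2\sum_{k\ge1}\rho(k))\sup\mathbb E\xi_{i,T}^2$, and recall that $4\alpha\le\rho$.

Assume (M$\alpha$). Some $U\in\mathcal U$ is non-zero, so the non-increasing function $R$ is integrable. This means $\sum\alpha(k)<\infty$. Since $Q_{UU'}(u)\le Q_U(u/2)Q_{U'}(u/2)$, we have
$$Q_{\xi_i}(u)^2\le1+Q_U(u/2)^4+Q_{U'}(u/2)^4$$
for suitable $U,U'\in\mathcal U$. Hence $\sup\int_0^xRQ_{\xi_i}^2\to0$ as $x\downarrow0$. By monotonicity, $\sup\int_0^1RQ_{\xi_i}^2<\infty$.

Theorem A.1(a) and $2|ab|\le a^2+b^2$ give the inequality with $\gamma(T)=8\sup\int_0^1RQ_{\xi_{i,T}}^2$. This tends to zero, because $Q_{\xi_{i,T}}\le Q_{\xi_i}$, the function $Q_{\xi_{i,T}}$ vanishes for $u\ge\mathbb P(|\xi_i|>T)$, and this probability is at most $C/T^2$. Taking $T=0$ gives (5). $\square$

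**Lemma A.3.** *Let $\sum\alpha(k)<\infty$. Consider all sums $S=\sum\xi_j$, where $\xi_j$ is a centered function of $e_j$, $|\xi_j|\le c_j$ and $\sum c_j^2\le1$.*

(a) *Along any sequence of such sums with $c_*=\max c_j\to0$, we have $\mathbb Ee^{\mathrm i\theta S}-e^{-\theta^2\operatorname{Var}(S)/2}\to0$.*

(b) *The squares of all such sums are uniformly integrable.*

*Proof.* (a) We use Stein's method for characteristic functions, as in Bolthausen [2]. Set $\xi_j=c_j=0$ outside $1,\dots,n$. By Theorem A.1(a), $\operatorname{Var}S\le C$. Let $S_{j,k}=\sum_{|i-j|\ge k}\xi_i$ for $k\ge1$.

The difference $e^{\mathrm i\theta S_{j,k}}-e^{\mathrm i\theta S_{j,k+1}}$ is a sum of two products $UU'$. In each, $U$ depends on indices at most $j-k$, $U'$ depends on indices at least $j+k$, and $\|U\|_\infty\|U'\|_\infty\le|\theta|(c_{j-k}+c_{j+k})$. Two applications of the covariance inequality give
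$$|\mathbb EU\xi_jU'|\le C|\theta|\alpha(k)c_j(c_{j-k}+c_{j+k}).$$
Telescoping over $k\ge m$ and summing over $j$, we obtain
$$\sum_j|\mathbb E\xi_je^{\mathrm i\theta S_{j,m}}|\le C|\theta|\bar\alpha_m,\qquad\bar\alpha_m=\sum_{k\ge m}\alpha(k).$$

Put $U_m=\sum_{|i-j|<m}\xi_i\xi_j$. Taylor's formula gives
$$\Big|\sum_j\xi_j(e^{\mathrm i\theta S}-e^{\mathrm i\theta S_{j,m}})-\mathrm i\theta U_me^{\mathrm i\theta S}\Big|\le C\theta^2m^2c_* .$$
Also $|\mathbb EU_m-\operatorname{Var}S|\le C\bar\alpha_m$. For $|k|<m$,
$$\operatorname{Var}\sum_j\xi_j\xi_{j+k}\le Cm\sum_jc_j^2c_{j+k}^2\le Cmc_*^2,$$
so $\operatorname{Var}U_m\to0$ for fixed $m$.

Let first $c_*\to0$ and then $m\to\infty$. The characteristic function $\phi$ of $S$ thus satisfies $\phi'(\theta)+\theta\operatorname{Var}(S)\phi(\theta)\to0$, uniformly on compact sets. Integration proves (a).

(b) Otherwise there are sums $S$ and levels $T\to\infty$ with $\mathbb ES^21\{|S|>T\}$ bounded away from zero. The terms with $c_j>2/T$ contribute at most $T/2$ in absolute value. The sum $S'$ of the other terms therefore satisfies
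$$\mathbb ES^21\{|S|>T\}\le4\,\mathbb ES'^21\{|S'|>T/2\}.$$
By (a), a subsequence of $S'$ converges to a possibly degenerate normal law, together with its second moments. Along it $S'^2$ is uniformly integrable, a contradiction. $\square$

### Proof of Proposition 2.1

Both variables defining $\zeta_i$ are centered, and $\operatorname{Var}S\le C$ by (5). Truncate each of them at level $T$ and center again. This gives $\zeta_i=\zeta_i'+\zeta_i''$ with
$$|\zeta_i'|\le c_i:=2T(|b_i|+|b_0|),\qquad\sum c_i^2\le8T^2.$$
By Lemma A.2, both $\operatorname{Var}\sum\zeta_i''$ and $\mathbb E\Omega_\ell(\zeta'')$ are at most $C\gamma(T)$. Apply Lemma A.3(a) to $\sum\zeta_i'$, after scaling, and let $T\to\infty$. This proves the first claim.

For the second, extend vectors by zeros and note that
$$\Omega_\ell(\zeta)=\frac1\ell\sum_m\Big(\sum_{m<i\le m+\ell}\zeta_i\Big)^2\le\ell\|\zeta\|^2. \tag{6}$$
Thus $\sqrt{\Omega_\ell}$ is a seminorm, and it suffices to treat $\zeta'$ for fixed $T$. Constants may now depend on $T$. The bias satisfies
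$$\Big|\mathbb E\Omega_\ell(\zeta')-\operatorname{Var}\sum\zeta_i'\Big|\le C\sum_k\min(1,k/\ell)\alpha(k)\to0.$$

Let $S_m$ and $C_m$ be the sums of $\zeta_i'$ and of $c_i^2$ over $m<i\le m+\ell$. Then $\sum C_m\le C\ell$ and $\max C_m\le C\ell b_*^2$. By Lemma A.3(b), replacing $S_m^2$ by $\min(S_m^2,LC_m)$ changes $\Omega_\ell(\zeta')$ by an amount tending to zero in $L^1$ as $L\to\infty$, uniformly in $n$. After this replacement, the variance is at most
$$\frac{4L^2}{\ell^2}\sum_{m,m'}C_mC_{m'}\,\alpha\big((|m-m'|-\ell)_+\big)\le\frac{CL^2}{\ell}\sum_mC_m^2\le CL^2\ell b_*^2\to0.\qquad\square$$

### Proof of Theorem 2.2

Steps 1–3 use (M) only through (5). Put $v=(\beta^\top,-1)^\top/\nu$ and $q=Kw$. Then
$$JK=I,\qquad K^\top K=B\le I,\qquad Jv=0,\qquad K^\top v=0,\qquad W=ZJ+E.$$
Since $t\mu\le p$ and $s^2\ge(n+\mu)\|q\|^2$,
$$\frac1\mu\le t\le\frac d{n+\mu}=\frac{\kappa^2}d,\qquad nt^2\le dt\le\kappa^2,\qquad\|q\|\le\frac{s\kappa}d. \tag{7}$$

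*Step 1: moment bounds.* Define
$$F=WK=Z+EK,\qquad\eta=Wv=Ev,\qquad g=F^\top\eta,\qquad G=F^\top F-A-\|\eta\|^2B.$$
The $i$th row of $F$ is $x_i+\nu^{-2}u_i\beta$, and $u_i=-\nu\eta_i$. Hence $\sum\psi_i=-\nu g$.

As $\mathbb EE^\top E$ is a multiple of $I$, both $g$ and $G$ are centered. By (5),
$$\mathbb E(x^\top g)^2\le C(\|Zx\|^2+n\|Kx\|^2),$$
$$\mathbb E(x^\top Gx')^2\le C\big(\|Zx\|^2\|Kx'\|^2+\|Kx\|^2\|Zx'\|^2+n\|Kx\|^2\|Kx'\|^2\big).$$
When $x$ runs through the columns of $A^{-1/2}$, we have $\sum\|Zx\|^2=p$ and $\sum\|Kx\|^2\le t$. With (7), this yields
$$\mathbb E\|A^{-1/2}g\|^2\le Cd,\qquad\mathbb E\|A^{-1/2}GA^{-1/2}\|_F^2\le C\kappa^2,\qquad\mathbb E\|A^{-1/2}Gw\|^2\le\frac{Cs^2\kappa^2}d. \tag{8}$$

*Step 2: the eigenvector.* Work on the event $\|A^{-1/2}GA^{-1/2}\|\le1/2$, whose probability tends to one. Since $v$ is a unit vector, $\tau:=\|\eta\|^2-\lambda\ge0$. Therefore
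$$\tilde A:=K^\top(W^\top W-\lambda I)K=A+G+\tau B\ge A/2.$$
So no eigenvector for $\lambda$ lies in $v^\perp$, which is the range of $K$. It follows that $\lambda$ is simple and has an eigenvector $v+Ky$. Multiplying the eigenvalue equation by $K^\top$ and by $v^\top$ gives
$$\tilde Ay=-g,\qquad\tau=-g^\top y.$$
Consequently, by (7) and (8),
$$\|A^{1/2}y\|=O_P(\sqrt d),\qquad\tau=O_P(d),\qquad\|y\|=O_P(\sqrt{d/\mu})=O_P(\kappa). \tag{9}$$

The last coordinate of $v+Ky$ is $-c/\nu$, where $c=1-\beta^\top y/\nu=1+O_P(\kappa)$. Thus $\hat\beta$ exists with probability tending to one, and
$$(\hat\beta^\top,-1)^\top=\nu(v+Ky)/c,\qquad\hat\beta-\beta=\nu y/c. \tag{10}$$
The second identity follows by applying $J$ to the first. It gives the stated rate.

*Step 3: linearization.* We have $a^\top y+w^\top g=-w^\top Gy-\tau w^\top By$. The right side is bounded in absolute value by
$$\|A^{-1/2}Gw\|\,\|A^{1/2}y\|+\tau\|q\|\|y\|=O_P(s\kappa).$$
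Since $w^\top g=O_P(s)$, identity (10) proves (2).

*Step 4: the limit.* The variables
$$\zeta_i=\frac{w^\top\psi_i}{\nu s}=-\frac{(z_i^\top w+q^\top e_i)\,v^\top e_i}{s} \tag{11}$$
have the form required in Proposition 2.1, with $b_*^2\le h+1/(n+\mu)$. That proposition, (N) and (2) prove (3). $\square$

### Proof of Corollary 2.3

Assumption (D) implies $\|z_n\|^2/n\to0$, and hence $\max_{i\le n}\|z_i\|^2=o(n)$. For fixed $a\ne0$, it follows that $h\to0$, $\kappa=O(n^{-1/2})$ and $s^2\asymp1/n$. Since $\sum\psi_i=-K^\top W^\top W(\beta^\top,-1)^\top$,
$$nV\to a^\top\Delta^{-1}K^\top\beth K\Delta^{-1}a>0.$$
Apply Theorem 2.2 and the Cramér–Wold device. $\square$

### Proof of Theorem 2.4

Scale $a$ so that $s=1$. Keep the preceding notation, and put $\hat\zeta_i=\hat w^\top\hat\psi_i/\nu$. As $d\ge1$, the weights in (11) satisfy $b_*^2\le hd+\kappa^2$. Proposition 2.1 gives $\Omega_\ell(\zeta)-V/\nu^2\to0$ in probability. By (6) and (N), it remains to prove
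$$\|c\hat\zeta-\zeta\|^2=O_P(\kappa^2+hd). \tag{12}$$

*Step 1: the estimated weights.* We have $W^\top W-\lambda I=\hat J^\top(X^\top X-\lambda I)\hat J$. Indeed, both sides are symmetric, share their upper left block, and annihilate $(\hat\beta^\top,-1)^\top$. Hence $\hat q=\hat K\hat w$ satisfies
$$(W^\top W-\lambda I)\hat q=\hat J^\top a,\qquad\hat q\perp v+Ky.$$
Write $\hat q=K(w+w')+r(v+Ky)$. Multiply the first relation by $K^\top$ and use $\hat JK=I+(\hat\beta-\beta)\beta^\top/\nu^2$. This gives
$$\tilde Aw'=-Gw-\tau Bw+\nu^{-2}\beta\,a^\top(\hat\beta-\beta).$$
By (2) and (7)–(9),
$$\|A^{1/2}w'\|\le2\|A^{-1/2}Gw\|+2\mu^{-1/2}\big(\tau\|q\|+O_P(1)\big)=O_P(\kappa/\sqrt d).$$
The orthogonality relation then gives
$$|r|\le\|y\|(\|q\|+\|w'\|)=O_P(\kappa^2/d)=O_P\big(\kappa/\sqrt{n+\mu}\big).$$

*Step 2: the scores.* With $\circ$ denoting the entrywise product, (10) yields
$$\zeta-c\hat\zeta=Fw\circ Fy+Fw'\circ\eta+Fw'\circ Fy+r(\eta+Fy)\circ(\eta+Fy).$$
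Put $f_i=\|A^{-1/2}K^\top e_i\|$ and $m_i=\|A^{-1/2}z_i\|+f_i$, so that $|(Fx)_i|\le m_i\|A^{1/2}x\|$ for all $x$. The family $\mathcal U$ is bounded in $L^4$, so Minkowski's inequality gives $\mathbb Ef_i^4\le Ct^2$. Therefore $\sum_i\mathbb Em_i^2(x^\top e_i)^2\le Cd\|x\|^2$ for non-random $x$.

Since $Fw\circ Fy=Zw\circ Zy+Zw\circ EKy+Eq\circ Fy$, the first two terms are controlled by
$$\begin{aligned}
\|Zw\circ Zy\|^2&\le h\|A^{1/2}y\|^2=O_P(hd),\\
\|Zw\circ EKy\|^2&\le\|A^{1/2}y\|^2\textstyle\sum_i(z_i^\top w)^2f_i^2=O_P(dt)=O_P(\kappa^2),\\
\|Eq\circ Fy\|^2&\le\|A^{1/2}y\|^2\textstyle\sum_im_i^2(q^\top e_i)^2=O_P(d^2\|q\|^2)=O_P(\kappa^2),\\
\|Fw'\circ\eta\|^2&\le\|A^{1/2}w'\|^2\textstyle\sum_im_i^2\eta_i^2=O_P(\kappa^2).
\end{aligned}$$

Let $\|\cdot\|_4$ be the $\ell^4$ norm on $\mathbb R^n$. We have $\|Fx\|_4\le(1+\|f\|_4)\|A^{1/2}x\|$ and $\mathbb E\|f\|_4^4\le Cnt^2\to0$. The Euclidean norms of the last two terms are thus at most
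$$\|Fw'\|_4\|Fy\|_4=O_P(\kappa),\qquad|r|\,\|\eta+Fy\|_4^2=O_P\Big(\kappa\,\frac{\sqrt n+d}{\sqrt{n+\mu}}\Big)=O_P(\kappa).$$
This proves (12). $\square$

### Proof of Theorem 2.5

By (B) and $p^2\le t\operatorname{tr}A$, we have $p\le Cnt$ and $\mu\le Cn$. Thus $\kappa\le C\sqrt n\,t$. Also $h\le\nu^2\max_i\|z_i\|^2/n$. Theorem 2.2 now gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume statement 3. TLS is equivariant under rotations of the covariates, so we may take $A=\operatorname{diag}(\mu_1,\dots,\mu_p)$ with $\mu_1=\mu$. In this proof, $X_j,Z_j,\Theta_j$ denote columns.

*Step 1: a preliminary condition.* Take $\beta=0$ and i.i.d. standard normal errors. The $j$th coordinate has $V=s_j^2=(\mu_j+n)/\mu_j^2$. Since (3) holds along every sequence of coordinates, $\min_j\mathbb P(|\hat\beta_j|>s_j/2)\ge1/2$ for large $n$. The variable
$$\sum_js_j^21\{|\hat\beta_j|>s_j/2\}\Big/\sum_js_j^2$$
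lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event $\|\hat\beta\|^2\ge\sum s_j^2/16$. Consistency forces
$$n\operatorname{tr}A^{-2}\to0,\qquad\text{and hence}\qquad t\le\sqrt{p\operatorname{tr}A^{-2}}\to0. \tag{13}$$

*Step 2: a dependent model.* Suppose that statement 1 fails, and pass to a subsequence on which $\sqrt n\,t$ is bounded away from zero. By (13), $1/\mu=o(t)$ and $\operatorname{tr}A^{-2}=o(t^2)$.

Multiplying the errors by $\sigma$ has the same effect on $\hat\beta$ as dividing $Z$ by $\sigma$. Given $\gamma\in(0,1)$, we can therefore choose a large constant $\sigma$ and rescale, so that the errors have unit variance and
$$\mu\le\gamma n,\qquad p\le\gamma D,\qquad\sqrt n\le\gamma D,\qquad\text{where }D=nt. \tag{14}$$
The constants $C$ below are absolute, and $\gamma$ will be chosen last.

Split $1,\dots,n$ into consecutive pairs, ending with a triple if $n$ is odd. Let the columns of $E$ be independent centered Gaussian vectors with unit variances and independent blocks, as follows:

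- The entries of $\varepsilon$ are independent.
- The column $\Theta_1$ sums to zero on each block. Its correlations are $-1$ in a pair and $-1/2$ in a triple.
- Each $\Theta_j$ with $j\ge2$ is constant on each block.

These errors are 2-dependent, and $\Theta_1^\top\Theta_j=0$ for $j\ge2$. Take $\beta=a=(1,0,\dots,0)^\top$. Then
$$\mu\sum_iw^\top\psi_i=Z_1^\top(\varepsilon-\Theta_1)+\tfrac12(\|\varepsilon\|^2-\|\Theta_1\|^2).$$
The terms involving $\varepsilon$ have variance $\mu+n/2=\mu^2s^2$ and are independent of the others. Hence (N) holds.

*Step 3: a bound on the eigenvector.* Put
$$M=J^\top AJ,\qquad H=W^\top W-M-nI,\qquad\Lambda=(M+LDI)^{-1},\quad L\ge1.$$
Since $JJ^\top\ge I$ and $Dt\ge1$,
$$\|\Lambda\|=\frac1{LD},\qquad\operatorname{tr}\Lambda\le t+\frac1D\le2t,\qquad\|ZJ\Lambda^{1/2}\|\le1,\qquad\|ZJ\Lambda^{1/2}\|_F^2\le p.$$
Sort the rows of $E$ into at most three classes by their position in a block. Within each class they are i.i.d. standard normal. Apply Theorem A.1(b) to each class in $H=J^\top Z^\top E+E^\top ZJ+E^\top E-nI$. This gives
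$$\mathbb E\|\Lambda^{1/2}H\Lambda^{1/2}\|\le C(L^{-1/2}+\sqrt t+t).$$
Fix a large absolute constant $L$. For large $n$, with probability at least $0.97$,
$$|x^\top Hx|\le\tfrac12\big(x^\top Mx+LD\|x\|^2\big)\quad\text{for all }x. \tag{15}$$
On this event, $\lambda-n\le v^\top Hv\le LD/2$. Every unit eigenvector $\hat v$ for $\lambda$ therefore satisfies
$$\hat v^\top M\hat v\le2LD. \tag{16}$$

*Step 4: the smallest eigenvalue is shifted downwards.* For $2\le j\le p$, we have $g_j=X_j^\top\eta$, where $\eta=(\Theta_1-\varepsilon)/\sqrt2$. Put $\Gamma=\sum_{j\ge2}g_j^2/\mu_j$. Given $\eta$, these $g_j$ are independent normal variables with common variance
$$\varsigma^2=\tfrac12\sum_{\text{blocks}}\Big(\sum_{i\in\text{block}}\varepsilon_i\Big)^2=\frac n2+o_P(n).$$
So $\Gamma$ conditionally dominates, in the stochastic order, $\varsigma^2\sum_{j\ge2}N_j^2/\mu_j$ with i.i.d. standard normal $N_j$. The last sum has mean $t-1/\mu\sim t$ and variance $o(t^2)$. Hence $\Gamma\ge0.48D$ with probability tending to one.

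Let $x\in\mathbb R^{p+1}$ have $j$th coordinate $-g_j/\mu_j$ for $2\le j\le p$, and zeros elsewhere. Then $x\perp v$, $x^\top Mx=\Gamma$, and $\mathbb E\|x\|^2\le C(t+n\operatorname{tr}A^{-2})\to0$. Using $v+x$ as a test vector, we find that on (15),
$$(\lambda-n)(1+\|x\|^2)\le\|\eta\|^2-n-\Gamma+x^\top Hx\le\|\eta\|^2-n-\tfrac12\Gamma+\tfrac12LD\|x\|^2.$$
The centered variable $\|\eta\|^2-n$ has variance at most $Cn\le C\gamma^2D^2$. Thus on (15), outside an event of probability at most $C\gamma^2+o(1)$,
$$n-\lambda\ge D/5. \tag{17}$$

*Step 5: the sign of the error.* The first row of $(X^\top X-\lambda I)\hat\beta=X^\top Y$ can be written as
$$(\|X_1\|^2-\lambda)(\hat\beta_1-1)=-(n-\lambda)+\big[X_1^\top(\varepsilon-\Theta_1)+n\big]-\sum_{j\ge2}(X_1^\top X_j)\hat\beta_j. \tag{18}$$
The bracket is centered and has variance at most $C(\mu+n)\le C\gamma^2D^2$.

Since $Z_1^\top Z_j=\Theta_1^\top\Theta_j=0$, we have $X_1^\top X_j=Z_1^\top\Theta_j+\Theta_1^\top Z_j$. By (14),
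$$\mathbb E\sum_{j\ge2}(X_1^\top X_j)^2/\mu_j\le3(\mu t+p)\le6\gamma D.$$
Consistency gives $\|\hat\beta\|^2\le2$ with probability tending to one. In that case (16) implies
$$\sum_{j\ge2}\mu_j\hat\beta_j^2\le(1+\|\hat\beta\|^2)\,\hat v^\top M\hat v\le6LD.$$

Now apply the Cauchy–Schwarz and Markov inequalities. On (15), each of the last two terms of (18) is at most $D/20$ in absolute value, outside an event of probability at most $CL\gamma+o(1)$. Together with (17), this makes the right side of (18) negative. As $\|X_1\|^2\ge\lambda$,
$$\mathbb P(\hat\beta_1<1)\ge0.97-CL\gamma-o(1).$$
For small $\gamma$ this is (4), which contradicts (3). Hence $3\Rightarrow1$.

*The final assertion.* If $nt/\mu\to0$, then (13) holds directly, and we repeat Steps 2–5. Consistency was used only to know that $\hat\beta$ exists and $\|\hat\beta\|^2\le2$. Both now follow on (15) for large $n$, since (16) places every unit eigenvector for $\lambda$ within distance $\|J\hat v\|\le\sqrt{2LD/\mu}\to0$ of the line spanned by $v$. $\square$

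### Proof of Proposition 2.6

Rescale to $\sigma=1$. Theorem A.1(b) gives $\|W^\top W-J^\top AJ-nI\|=O_P(\sqrt{np})=o_P(n)$. Hence $\lambda=n+o_P(n)$ and $\|G\|=o_P(n)$. Step 2 of the proof of Theorem 2.2 remains valid, with $\|y\|=O_P(\sqrt{d/\mu})=o_P(1)$. By (10) and $V=\nu^2s^2$, it suffices to show that $a^\top y/s$ is asymptotically standard normal.

Here $\eta\sim\mathcal N(0,I_n)$ is independent of $F$. Let $\varsigma_j$ be the singular values of $FB^{-1/2}$, and let $\xi_j$ be the coordinates of $\eta$ along its left singular vectors. From $(F^\top F-\lambda B)y=-F^\top\eta$ we get
$$a^\top y=\sum_j\frac{b_j\xi_j}{\varsigma_j^2-\lambda},$$
with coefficients $b_j$ determined by $F$. Let $T$ be the same sum with $n$ in place of $\lambda$. Given $F$, it is centered normal with variance
$$a^\top(F^\top F-nB)^{-1}F^\top F(F^\top F-nB)^{-1}a=s^2(1+o_P(1)).$$

In a suitable orthonormal basis, $W^\top W$ has diagonal $\varsigma_1^2,\dots,\varsigma_p^2,\|\eta\|^2$. Its only other non-zero entries are $\varsigma_j\xi_j$, in the last row and column. So $\lambda$ is determined by $F$, $\|\eta\|$ and the $|\xi_j|$. Given these, the signs of the $\xi_j$ are independent and uniform.

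Finally, $(\varsigma_j^2-n)/(\varsigma_j^2-\lambda)\to1$ in probability, uniformly in $j$. The conditional second moment of $a^\top y-T$ is therefore
$$o_P(1)\sum_j\frac{b_j^2\xi_j^2}{(\varsigma_j^2-n)^2}=o_P(s^2).\qquad\square$$

### Proof of Proposition 2.7

(a) We use rare long bursts, a familiar device in counterexamples to mixing central limit theorems (cf. [5]). Put $r=2+\omega/2$ and $b=1-1/r$. Split $\mathbb N$ into consecutive blocks, the $j$th of length $\lceil j^{1-2/r}\rceil$. Let $\Theta_i,N_i\sim\mathcal N(0,1)$ and $I_j\sim\text{Bernoulli}(1/(2j))$ all be independent. Take $z_i=\beta=1$ and, for $i$ in block $j$, set
$$\xi_i=j^{1/r}\Big(I_j-\frac1{2j}\Big)\ge-\frac12,\qquad\varepsilon_i=N_i\sqrt{1+\xi_i}.$$
Then $\mathbb E\varepsilon_i^2=1$, $\sup_i\mathbb E|\varepsilon_i|^{4+\omega}<\infty$ and $\mathbb E\xi_i^2\to0$.

A past and a future at distance $k$ are independent unless one block $j$ meets both. In that case $j^{1-2/r}>k$, and they are conditionally independent given $I_j$. Their mixing coefficient is then at most $1/(2j)$. Hence $\alpha(k)\le k^{-r/(r-2)}=k^{-1-4/\omega}$.

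If $m$ blocks are complete at time $n$, then $n\sim m^{2b}/(2b)$. For $k=2,3,4$, the $k$th cumulant of $\sum_{i\le n}\xi_i$ is asymptotic to
$$\sum_{j\le m}\frac{j^{kb}}{2j}\sim\frac{m^{kb}}{2kb}.$$
So these cumulants of $S_n=n^{-1/2}\sum_{i\le n}\xi_i$ have finite positive limits, and $\operatorname{Var}S_n\to1/2$. Conditioning on $(I_j)$ now verifies (5), and also (1) with
$$\beth=\begin{pmatrix}5&1\\1&11/2\end{pmatrix}.$$

Because (5) holds, expansion (2) is valid, with $\psi_i=\varepsilon_i-\Theta_i+(\varepsilon_i^2-\Theta_i^2)/2$. Let $\psi_i^0$ be this expression with $N_i$ in place of $\varepsilon_i$. The variables
$$\psi_i-\psi_i^0-\xi_i/2=(\sqrt{1+\xi_i}-1)N_i+\xi_i(N_i^2-1)/2$$
are orthogonal, with second moments at most $C\,\mathbb E\xi_i^2\to0$. Therefore
$$\sqrt n(\hat\beta-1)=n^{-1/2}\sum_{i\le n}\psi_i^0+\tfrac12S_n+o_P(1).$$
The two leading terms are independent. Their sum is centered, has bounded fourth moments, and its third moment has a positive limit. It has no normal limit, even along a subsequence.

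(b) Take $z_i=((-1)^i,1)^\top$ and $\beta=(1,0)^\top$. Let $\Theta_{i1},\Theta_{i2},N_i$ be i.i.d. standard normal, and let $S$ be one independent uniform sign. Put
$$\varepsilon_i=S\operatorname{sign}(\Theta_{i1}\Theta_{i2})\,|N_i|.$$
The columns are pairwise independent i.i.d. normal sequences, and each row is $\mathcal N(0,I)$.

Given $S$, the rows are i.i.d. with mean zero and covariance $I$. The row-wise summands in (1) are therefore uncorrelated, and (1) holds with the same limit as for independent Gaussian errors. Since $\mathbb E(\Theta_{i1}\Theta_{i2}\varepsilon_i\mid S)=S(2/\pi)^{3/2}$, Theorem 2.2 gives, conditionally on $S$,
$$\sqrt n\,\hat\beta_2\xrightarrow{\mathscr D}\mathcal N\big(0,\,4-4S(2/\pi)^{3/2}\big).$$
The unconditional limit is a mixture of two centered normal laws with different variances, and so is not normal. $\square$
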